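# A Short Proof of Unique Equilibrium in Multi-market Oligopoly of Equal Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Identical firms each divide one unit of resource among several markets and share the concave revenue of each market in proportion to their inputs. Zhang and Ghanem showed that this game has exactly one pure-strategy Nash equilibrium (NE), that it is symmetric, and that its aggregate maximizes an explicit potential. We derive their theorem, under its original hypotheses, from one elementary inequality. The proof uses no fixed-point theorem, no Lagrange multipliers, no concavity of individual payoffs, and no separate argument for symmetry. The same inequality gives their theorem on global stability under gradient adjustment, without the restriction to quadratic cost.

## 1. Introduction

Multi-market oligopoly of equal capacity is a Cournot game in which all firms spread the same fixed resource over the same markets. Zhang and Ghanem [12] proved that it has a unique NE, which is symmetric and maximizes a potential $\Phi$. Their proof has four stages. Each payoff is strictly concave in the firm's own strategy, by a computation that they omit. The Nikaido–Isoda theorem then supplies an equilibrium. Comparing the Karush–Kuhn–Tucker (KKT) conditions of two firms shows that every equilibrium is symmetric. Finally, $\Phi$ is strictly concave, and its KKT conditions match those of a symmetric equilibrium.

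These stages have counterparts in neighboring models. A potential of this kind appears for a single Cournot market in Bergstrom and Varian [3], and for routing games with identical players in Cominetti, Correa and Stier-Moses [4]. Orda, Rom and Shimkin [10] proved uniqueness for identical users of a network. For one market with concave revenue and no capacity constraint, Johnson et al. [6] also prove concavity of payoffs, solve for the symmetric equilibrium, and then exclude asymmetric ones. Solving for the symmetric equilibrium avoids a fixed-point theorem, but the concavity and symmetry arguments remain.

Rosen's monotonicity condition [11] would give uniqueness and stability together, but it is not available here [12, Section 4]. Harks [5] shows that in splittable congestion games it is guaranteed only under a curvature bound, which the present model does not impose. Mertikopoulos and Zhou [7] study a weaker condition, *global variational stability*, which is a strict form of Minty's variational inequality [8]. They show that a profile with this property is the unique NE.

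We show that variational stability can be checked directly at the maximizer of $\Phi$, before anything is known about equilibria. The check is Proposition 1, which to our knowledge is new. It uses only the Cauchy–Schwarz inequality and the tangent-line and Jensen inequalities, and it takes the place of all four stages above. The passage from variational stability to a unique NE is the short argument of [7, Propositions 2.5 and 2.7], which we give in full.

Section 2 fixes the model. Section 3 proves the inequality and the main theorem of [12]. Section 4 applies the inequality to the gradient adjustment process.

## 2. Game Setup

The game $\mathcal G$ is that of [12]. Firms are indexed by $i=1,\dots,n$ and markets by $x=1,\dots,m$.

**Player strategy.** Firm $i$ chooses $\mathbf s_i=(s_{ix})_x$ in the simplex $\Delta=\{\mathbf v\in\mathbb R^m_{\ge0}:\sum_x v_x=1\}$. A profile is $\mathbf S=(\mathbf s_1,\dots,\mathbf s_n)\in\Delta^n$. Its aggregate is $\mathbf s=\sum_i\mathbf s_i\in n\Delta$, with coordinates $s_x$.

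**Production functions.** Market $x$ turns a total input $t\ge0$ into revenue $u_x(t)$, where $u_x(0)=0$. The revenue per unit is $p_x(t)=u_x(t)/t$, extended continuously by $p_x(0)=u_x'(0)$.

**Player payoff.** With a common cost function $c$ on $\Delta$, firm $i$ earns

$$
\pi_i(\mathbf S)=\sum_x p_x(s_x)\,s_{ix}-c(\mathbf s_i).
$$

**Auxiliary functions.** The potential of [12] is

$$
\Phi(\mathbf s)=\sum_x G_x(s_x)-n\,c(\mathbf s/n),
\qquad
G_x(t)=\Big(1-\frac1n\Big)\int_0^t p_x(r)\,\mathrm dr+\frac1n\,u_x(t).
$$

**Assumption 1.** The functions $u_x$ are differentiable and concave, and $c$ is differentiable and convex. Moreover, $c$ is strictly convex, or at least $m-1$ of the $u_x$ are strictly concave.

Differentiation, with $u_x'(t)=p_x(t)+t\,p_x'(t)$, gives

$$
\frac{\partial\pi_i}{\partial s_{ix}}=p_x(s_x)+p_x'(s_x)\,s_{ix}-\partial_xc(\mathbf s_i),
\qquad
G_x'(t)=p_x(t)+p_x'(t)\,\frac tn. \tag{1}
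$$

The symbol $p_x'(0)$ only ever multiplies zero, and we set it equal to $0$. Then (1) also holds in an empty market, because a lone entrant earns $u_x(s_{ix})$ there.

For $t>0$, the tangent to $u_x$ at $t$ passes on or above the origin, so $t^2p_x'(t)=t\,u_x'(t)-u_x(t)\le0$. Hence $p_x$ and $G_x'=(1-\frac1n)p_x+\frac1n u_x'$ are non-increasing:

$$
p_x'\le0,\qquad G_x\text{ is concave}. \tag{2}
$$

If $u_x$ is strictly concave, the same reasoning shows that $p_x'(t)<0$ for $t>0$ and that $G_x$ is strictly concave.

## 3. Equilibrium

The idea is to offer all firms the same target strategy and add up their marginal gains from moving toward it. This sum exceeds the change in potential that would result if they all adopted the target. We write $\nabla_i$ for the gradient with respect to $\mathbf s_i$.

**Proposition 1.** *Under Assumption 1, for every $\mathbf v\in\Delta$ and every profile $\mathbf S\ne(\mathbf v,\dots,\mathbf v)$,*

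$$
\sum_i\nabla_i\pi_i(\mathbf S)\cdot(\mathbf v-\mathbf s_i)\;>\;\Phi(n\mathbf v)-\Phi(\mathbf s). \tag{3}
$$

*Proof.* Fix a market $x$ and evaluate $p_x$ and $p_x'$ at $s_x$. Using $\sum_i s_{ix}^2\ge s_x^2/n$ together with (1) and (2),

$$
\begin{aligned}
\sum_i(p_x+p_x's_{ix})(v_x-s_{ix})
&=p_x\cdot(nv_x-s_x)+p_x'\cdot\Big(v_xs_x-\sum_i s_{ix}^2\Big)\\
&\overset{\text{(a)}}{\ge}\Big(p_x+p_x'\frac{s_x}{n}\Big)(nv_x-s_x)
\;=\;G_x'(s_x)\,(nv_x-s_x)\\
&\overset{\text{(b)}}{\ge}G_x(nv_x)-G_x(s_x).
\end{aligned}
$$

By convexity of $c$,

$$
-\sum_i\nabla c(\mathbf s_i)\cdot(\mathbf v-\mathbf s_i)
\;\overset{\text{(c)}}{\ge}\;\sum_i\big(c(\mathbf s_i)-c(\mathbf v)\big)
\;\ge\;n\,c(\mathbf s/n)-n\,c(\mathbf v).
$$

Summing the first display over $x$ and adding the second gives (3) with $\ge$.

For strictness, pick a firm $j$ with $\mathbf s_j\ne\mathbf v$. If $c$ is strictly convex, then (c) is strict. Otherwise, note that $\mathbf s_j$ and $\mathbf v$ have the same coordinate sum, so they differ in at least two markets. In one of these, say $x$, the function $u_x$ is strictly concave. If $s_x\ne nv_x$, then (b) is strict. If $s_x=nv_x$, then $s_{jx}\ne s_x/n$, so the numbers $s_{1x},\dots,s_{nx}$ are not all equal. In that case $\sum_i s_{ix}^2>s_x^2/n$ and $s_x>0$, so $p_x'(s_x)<0$ and (a) is strict. ∎

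**Theorem 1** (Zhang and Ghanem [12, Theorem 1]). *Under Assumption 1, $\mathcal G$ has exactly one NE. This equilibrium is symmetric and strict, and its aggregate is the unique maximizer of $\Phi$ on $n\Delta$.*

*Proof.* The continuous function $\Phi$ attains its maximum on the compact set $n\Delta$, say at $n\mathbf v^*$. Put $\mathbf S^*=(\mathbf v^*,\dots,\mathbf v^*)$. By Proposition 1,

$$
D(\mathbf S):=\sum_i\nabla_i\pi_i(\mathbf S)\cdot(\mathbf v^*-\mathbf s_i)>0
\qquad\text{for all }\mathbf S\ne\mathbf S^*. \tag{4}
$$

*No other profile is an NE.* If $\mathbf S\ne\mathbf S^*$, some term in (4) is positive. The corresponding firm gains by moving slightly toward $\mathbf v^*$.

*The profile $\mathbf S^*$ is a strict NE.* Fix a firm $i$ and a strategy $\mathbf w\ne\mathbf v^*$. For $\theta\in[0,1]$, let $f(\theta)$ be the firm's payoff when it plays $\mathbf v^*+\theta(\mathbf w-\mathbf v^*)$ and the others play $\mathbf v^*$. At this profile only the $i$-th term of (4) survives, and (4) reads $-\theta f'(\theta)>0$ for $\theta>0$. Hence $f(1)<f(0)$.

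The argument applies to any maximizer of $\Phi$, so the maximizer is unique as well. ∎

**Remark (infinite slope at zero).** The examples in [12, Section 5] include multiples of $t^\alpha$ with $0<\alpha<1$, for which $u_x'(0)=+\infty$. The proof allows infinite slope whenever $u_x$ is continuous at $0$ and the integral defining $G_x$ is finite. Give each firm zero revenue from an empty market, and read the terms of (3) as one-sided directional derivatives. An empty market of infinite slope contributes $0$ to both sides of (3) if $v_x=0$, and makes the left side $+\infty$ if $v_x>0$. So Proposition 1 still holds. In Theorem 1, a market that is empty for some $\theta\in(0,1)$ is empty for all $\theta$. Thus $f$ is differentiable on $(0,1)$ and continuous on $[0,1]$, which suffices.

## 4. Stability and Learning

Inequality (4) also controls the gradient adjustment process of Arrow and Hurwicz [1]. We return to finite slopes and allow each firm its own speed $k_i>0$:

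$$
\frac{\mathrm d\mathbf s_i}{\mathrm dt}=k_i\,P_{T(\mathbf s_i)}\nabla_i\pi_i(\mathbf S),\qquad i=1,\dots,n. \tag{5}
$$

Here $P_{T(\mathbf s_i)}$ is the Euclidean projection onto the tangent cone of $\Delta$ at $\mathbf s_i$. A solution is a locally absolutely continuous curve $[0,\infty)\to\Delta^n$ that satisfies (5) almost everywhere.

**Assumption 2.** The gradient $\nabla c$ is continuous on $\Delta$.

The marginal payoffs (1) are then continuous on $\Delta^n$. Indeed, $u_x'$ is continuous because a monotone derivative has no jumps. This gives continuity wherever $s_x>0$. As $s_x\to0$, we have $|p_x'(s_x)s_{ix}|\le|u_x'(s_x)-p_x(s_x)|\to0$.

For a continuous vector field on a compact convex set, the projected equation has a solution from every initial point [2, Chapter 5]. The next theorem applies to every solution.

**Theorem 2.** *Under Assumptions 1 and 2, $\mathbf S^*$ is globally asymptotically stable under (5).*

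*Proof.* Let $V(\mathbf S)=\sum_i\|\mathbf s_i-\mathbf v^*\|^2/(2k_i)$. Projection onto a closed convex cone $T$ satisfies $(\mathbf g-P_T\mathbf g)\cdot\mathbf z\le0$ for every vector $\mathbf g$ and every $\mathbf z\in T$. Since $\mathbf v^*-\mathbf s_i\in T(\mathbf s_i)$, every solution satisfies

$$
\frac{\mathrm dV}{\mathrm dt}
=-\sum_i\big(P_{T(\mathbf s_i)}\nabla_i\pi_i(\mathbf S)\big)\cdot(\mathbf v^*-\mathbf s_i)
\;\le\;-D(\mathbf S)\;\le\;0
$$

almost everywhere. So $V$ never increases, which gives Lyapunov stability.

Now let $\varepsilon>0$. By (4) and continuity, $D\ge\delta$ on the compact set $\{V\ge\varepsilon\}$ for some $\delta>0$. Hence $V(\mathbf S(t))<\varepsilon$ for all $t>V(\mathbf S(0))/\delta$, and $\mathbf S(t)\to\mathbf S^*$. ∎

Theorem 2 of [12] is the case of quadratic $c$ and unit speeds. Its proof uses a different Lyapunov function, the potential gap plus a measure of asymmetry. The quantity $p_x'(s_x)\big(\sum_i s_{ix}^2-s_x^2/n\big)$ behind step (a) already appears there, in the time derivative of the asymmetry term. Squared distance is the standard Lyapunov function for projected dynamics [9]. With (4) it applies to this game, and it treats interior and boundary profiles alike.
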